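# CRITICAL EXPONENTS FOR THE PROXIMAL POINT ALGORITHM WITH INERTIAL TERMS AND RANDOMLY SIGNED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contraction-proximal point algorithm in real Hilbert spaces with a constant step size, anchoring weights $(n+1)^{-a}$, $0<a\le1$, inertia $\beta\in[0,1/3]$, and errors $\pm n^{-p}v$. The signs are drawn at random once, and we ask for strong convergence simultaneously for all maximal monotone operators that have a zero. For almost every choice of signs, this holds if $p>\kappa a$ and fails in infinite dimension if $p<\kappa a$, where $\kappa=7/12$ for $\beta<1/3$ and $\kappa=5/8$ for $\beta=1/3$. The classical error conditions require $p>a$. For subdifferentials, the exact condition is $p>a/2$.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 60G50.

*Key words and phrases.* Proximal point algorithm; inertial terms; random signs; strong convergence; Hilbert spaces.

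## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator with resolvent $J_\gamma^A=(I+\gamma A)^{-1}$, $\gamma>0$. We consider the inclusion $0\in A(x)$ and suppose that it has a solution.

Rockafellar [13] proved that the proximal point algorithm converges weakly when its errors $e_n$ satisfy $\sum\|e_n\|<\infty$. Kamimura and Takahashi [11] and Xu [19] obtained strong convergence by adding an anchor $u$ with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$. Boikanyo and Moroşanu [4] showed that the anchored method also tolerates $\|e_n\|=o(\alpha_n)$. Alvarez and Attouch [1] introduced inertia and proved weak convergence for nondecreasing inertial parameters bounded by a constant below $1/3$. Shehu [15] combined these features in the scheme

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n. \tag{1.1}$$

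He proved strong convergence under either error condition, provided that $\gamma_n\ge\gamma>0$ and $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Neither error condition refers to $A$, so one error sequence is admissible for all operators at once. Both conditions, however, involve only the norms of the errors. This suggests a question: *how much larger may errors be if they cancel, when we still require them to be admissible for all operators at once?* We study the basic case

$$\gamma_n\equiv\gamma,\qquad \alpha_n=(n+1)^{-a},\qquad e_n=\xi_nn^{-p}v,$$

where $0<a\le1$, $v\in H$, and the $\xi_n$ are independent uniform signs. The conditions of [4, 15] then require $p>a$.

Other approaches to large errors address different questions. The relative criteria of [17] depend on the trajectory, and the regularization of [12] yields approximate solutions. Stochastic results such as [6, 9] fix the operator before the noise is drawn. The pathwise conditions of [16] concern stochastic approximation, where the operator is damped by the same gains as the noise. The closest precedent for the uniformity we seek is linear. The estimate of Salem and Zygmund [14] for random trigonometric polynomials gives ergodic theorems in which one null set serves all linear contractions, with the usual square-root cancellation (see [8]).

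Our aim is to show that nonlinear resolvents obey a different law. For inertia $\beta\in[0,1/3]$, put

$$\kappa=\frac7{12}\quad\text{if }\beta<\frac13,\qquad\qquad \kappa=\frac58\quad\text{if }\beta=\frac13. \tag{1.2}$$

The case $\beta=0$ includes the inertial rule of [15]. For almost every sequence of signs we prove the following.

- If $p>\kappa a$, then (1.1) converges strongly for every $A$ with a zero (Theorem 4.1).
- If $p<\kappa a$, $v\ne0$ and $\dim H=\infty$, then there is an $A$ with a unique zero for which every trajectory is unbounded (Theorem 5.1).
- For the class of subdifferentials, the exact condition is $p>a/2$ (Theorem 6.1).

The threshold $7/12$ also governs weak convergence without an anchor when $\beta<1/3$ (Corollary 5.3). We do not decide the case $p=\kappa a$, and the constancy of the step size is used in an essential way.

The upper bound combines averaging in the manner of van der Corput with a fact familiar from nonlinear ergodic theory [2]: without errors, the distance between a trajectory and its time shift does not increase. The lower bound uses an operator whose trajectory stores a long block of past and future signs.

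## 2. PRELIMINARIES

Standard facts on monotone operators, including the demiclosedness principle, can be found in [3]. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $a,p,\beta$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Intervals of indices consist of integers.

Fix $\beta\in[0,1/3]$. For a sequence $\{x_n\}\subset H$, put $\Delta x_n=x_n-x_{n-1}$ and

$$\bar x_n=x_n+\beta\Delta x_n,\qquad x_n^*=2x_n-\bar x_{n-1},\qquad \hat x_n=\big(\sqrt{1-2\beta}\,x_n,\ \sqrt\beta\,(2x_n-x_{n-1})\big)\in H\times H.$$

Both $x_n$ and $\bar x_n$ are bounded linear functions of $\hat x_n$, and $\|\hat x_n\|^2\le2(\|x_n\|^2+\|x_{n-1}\|^2)$. The next identity is a form of the energy estimate of [1]. For $\beta=1/3$ it expresses Dahlquist's G-stability [10] of the two-step backward differentiation formula.

**Lemma 2.1.** *If $\{d_n\}\subset H$ and $d_n=t+f$, then*

$$\|\hat d_{n-1}\|^2-\|\hat d_n\|^2+2\langle f,d_n^*\rangle=2\langle\bar d_{n-1}-t,t\rangle+2\|f\|^2+(1-3\beta)\|\Delta d_n\|^2+\beta\|\Delta^2d_n\|^2. \tag{2.1}$$

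*Proof.* For $f=0$, expand both sides in $d_n,d_{n-1},d_{n-2}$. The general case follows because $\langle\bar d_{n-1}-d_n,d_n\rangle=\langle\bar d_{n-1}-t,t\rangle-\langle f,d_n^*\rangle+\|f\|^2$. □

Call $S:H\to H$ *$\mu$-firm* if $\langle Sx-Sy,x-y\rangle\ge(1+\mu)\|Sx-Sy\|^2$ for all $x,y$. Resolvents are $0$-firm, and $\alpha u+(1-\alpha)J_\gamma^A$ is $\alpha$-firm. If $A$ is $\mu$-strongly monotone, then $J_1^A$ is $\mu$-firm.

**Lemma 2.2.** *Let $S_1,\dots,S_N$ be $\mu$-firm, where $N\ge2$ and $\mu\ge0$. Let $x_n=S_n\bar x_{n-1}+f_n$, $x_n'=S_n\bar x'_{n-1}$ and $d_n=x_n-x_n'$. Then*

$$\max_{0\le n\le N}\|\hat d_n\|\le\|\hat d_0\|+2\sum\|f_n\|,\qquad \|\hat d_N\|\le(1+\mu N/4)^{-1/2}\|\hat d_0\|+2\sum\|f_n\|.$$

*Proof.* Suppose first that all $f_n=0$. By (2.1), $\|\hat d_{n-1}\|^2-\|\hat d_n\|^2\ge2\mu\|d_n\|^2$. Hence $\|\hat d_n\|$ is nonincreasing, and

$$\|\hat d_0\|^2-\|\hat d_N\|^2\ge\mu\sum_{n=2}^N\big(\|d_n\|^2+\|d_{n-1}\|^2\big)\ge\frac{\mu N}4\|\hat d_N\|^2.$$

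In general, adding $f_n$ to $x_n$ changes $\hat x_n$ by at most $2\|f_n\|$, and the unperturbed steps are nonexpansive. So $\hat x_n$ stays within $2\sum\|f_n\|$ of the unperturbed trajectory with the same initial data. □

**Lemma 2.3.** *Let $V$ be a real polynomial of degree at most two in independent uniform signs. If $b\log N\ge2$, then*

$$\mathbb P\big(|V-\mathbb EV|>eb\log N\,\sqrt{\operatorname{Var}V}\big)\le N^{-b}.$$

*If $V=\sum c_{ij}w_iw_j\xi_i\xi_j$ with $|w_i|\le1$, then $\mathbb EV=\sum c_{ii}w_i^2$ and $\operatorname{Var}V\le2\sum c_{ij}^2$.*

*Proof.* Bonami's inequality [5] gives $\|V-\mathbb EV\|_q\le(q-1)\|V-\mathbb EV\|_2$ for $q\ge2$. Apply Markov's inequality with $q=b\log N$. The last assertion follows from the orthonormality of the products $\xi_i\xi_j$, $i<j$. □

**Lemma 2.4** ([19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

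## 3. PROPOSED METHOD

We now state the assumptions and the method.

**Assumption 3.1.** *The operator $A$ is maximal monotone, $A^{-1}(0)\neq\emptyset$, and $\gamma>0$ is constant.*

**Assumption 3.2.**

(a) *$0<a\le1$, $p>0$, $0\le\beta\le1/3$, $\alpha_n=(n+1)^{-a}$, and $0\le\epsilon_n=o(\alpha_n)$.*

(b) *$e_n=\xi_nn^{-p}v+g_n$, where $v\in H$, $\xi_n\in\{-1,1\}$, and either $\sum\|g_n\|<\infty$ or $\|g_n\|=o(\alpha_n)$.*

**Algorithm 3.3.**

(S.0) *Choose $u,x_0,x_1\in H$ and set $n:=1$.*

(S.1) *Choose $\beta_n$ with $|\beta_n-\beta|\,\|x_n-x_{n-1}\|\le\epsilon_n$.*

(S.2) *Compute*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_\gamma^A\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n,$$
*increase $n$ by one, and return to* (S.1).

"Almost every $\xi$" refers to independent uniform signs. The exceptional sets below depend only on $a,p,\beta$. All other data may be chosen after the whole sequence $\xi$ is known.

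**Remark 3.4.** For $\beta=0$, Algorithm 3.3 contains the method of [15] with these $\alpha_n$ and a constant step size. The choice $\beta_n\equiv\beta$, with no safeguard, is also allowed. Put $T=J_\gamma^A$ and $S_n=\alpha_nu+(1-\alpha_n)T$. Since $T$ is nonexpansive,

$$x_{n+1}=S_n\bar x_n+\xi_nn^{-p}v+g_n',\qquad\|g_n'\|\le\|g_n\|+\epsilon_n. \tag{3.1}$$

We divide time into windows $W_\ell=[n_\ell,n_{\ell+1})$, where $n_1=2$, $N_\ell=\lceil n_\ell^a\rceil$ and $n_{\ell+1}=n_\ell+N_\ell$. Then

$$\min_{W_\ell}\alpha_n\ge\frac1{2N_\ell},\qquad\sum_{W_\ell}\alpha_n\le2,\qquad\sum_{W_\ell}\|g_n'\|\to0.$$

In particular, Lemma 2.2 applies on each window with contraction factor $\vartheta=(9/8)^{-1/2}<1$.

## 4. CONVERGENCE ANALYSIS

Our first main result is the following.

**Theorem 4.1.** *Let $p>\kappa a$. For almost every $\xi$ the following holds. For every $H$ and all data satisfying Assumptions 3.1 and 3.2, every sequence generated by Algorithm 3.3 converges strongly to $P_{A^{-1}(0)}u$.*

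After a translation we may assume that $P_{A^{-1}(0)}u=0$, so that $T0=0$. We first treat the iteration without signs. The shift argument in part (ii) goes back to Wittmann [18].

**Lemma 4.2.** (i) *If $x_{n+1}=S_n\bar x_n+f_n+f_n'$ and $x'_{n+1}=S_n\bar x_n'+f_n$, where $\sum_{W_\ell}\|f_n'\|\to0$, then $x_n-x_n'\to0$.*

(ii) *If $x_{n+1}=S_n\bar x_n$, then $x_n\to0$.*

*Proof.* (i) Apply Lemma 2.2 to the maps $S_n+f_n$. For $d=x-x'$ it gives $\|\hat d_{n_{\ell+1}}\|\le\vartheta\|\hat d_{n_\ell}\|+o(1)$, and $\|\hat d_n\|\le\|\hat d_{n_\ell}\|+o(1)$ on $W_\ell$.

(ii) The zero sequence satisfies the recursion with perturbations $-\alpha_nu$. Hence $\|\hat x_{n_{\ell+1}}\|\le\vartheta\|\hat x_{n_\ell}\|+4\|u\|$, and $\{x_n\}$ is bounded by Lemma 2.2.

The shifted sequence $\{x_{n+1}\}$ satisfies the recursion with perturbations $O(\alpha_n-\alpha_{n+1})$, which are summable. By (i), $\Delta x_n\to0$, and therefore $x_n-Tx_n\to0$. By demiclosedness every weak cluster point is a zero of $A$, so $\limsup\langle u,x_n\rangle\le0$.

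Now use (2.1) with $t=T\bar x_n$ and $f=\alpha_n(u-T\bar x_n)$:

$$\|\hat x_{n+1}\|^2\le\|\hat x_n\|^2+2\alpha_n\big(\langle u,x_n\rangle-\|x_n\|^2+o(1)\big).$$

Since $\|\hat x_n\|^2=(1-\beta)\|x_n\|^2+o(1)$, Lemma 2.4 applies. □

We next work on one window of length $N$. Let $\eta_n=w_n\xi_n$ for $1\le n\le N$, with fixed $w_n\in[0,1]$, and let $\eta_n=0$ otherwise. Put $\rho=1/2$ if $\beta<1/3$ and $\rho=1/4$ if $\beta=1/3$, and set

$$\lambda=\log N,\qquad Q=N^{2(1-\rho)/3}.$$

Then $\kappa=(4-\rho)/6$, and

$$N\sqrt Q=N^{2-\rho}/Q=N^{2\kappa},\qquad QN^{\rho/2}=N^\kappa. \tag{4.1}$$

Let $\chi_L=L^{-1}\mathbf 1_{[0,L)}$, and let $L_*$ be the least power of two with $L_*\ge N^\rho$. By a *filter of scale $L$* we mean $k=\chi_L-\chi_{2L}$ for $L=1,2,4,\dots,L_*/2$, or $k=\chi_L$ for $L=L_*$. These $O(\lambda)$ filters sum to the unit mass at $0$. Each is supported in $[0,2L)$ and satisfies $|k_j|\le1/L$ and $\sum|k_j|\le1$. We write $\zeta=\eta*k$.

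**Lemma 4.3.** *For large $N$, the following bounds hold together with probability at least $1-N^{-2/a}$.*

(a) *$\sup_\theta|\sum\eta_ne^{in\theta}|\lesssim\lambda\sqrt N$.*

(b) *$|(\eta*\chi_L)_n|\lesssim\lambda L^{-1/2}$ for all $n$ and all $L\le2N$.*

(c) *$|\sum_{n\in I}\zeta_{n+s}\eta_n|\lesssim N|k_s|+\lambda\sqrt{N/L}$ for every filter, every $s$ and every interval $I\subset[1,N]$.*

(d) *$|\sum_{s\in J}\zeta_{n+s}\zeta_{m+s}|\lesssim Q\,\mathbf 1_{|n-m|<2L}+\lambda\sqrt Q$ for every filter, all $n,m$ and every interval $J$ with $|J|\le LQ$.*

*Proof.* In (a) it suffices to consider $N^2$ equally spaced values of $\theta$. Only $N^{O(1)}$ distinct polynomials then occur in (a)–(d). By Lemma 2.3 and a union bound, it is enough to estimate their means and variances. This is immediate in (a) and (b).

In (c), the mean is at most $N|k_s|$ in absolute value, and the variance is at most $2N\sum k_j^2\le2N/L$.

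In (d), the coefficient of $\eta_i\eta_j$ is $c_{ij}=\sum_{s\in J}k_{n+s-i}k_{m+s-j}$, so $|c_{ij}|\le1/L$. It is nonzero for $O(LQ)$ values of $i$ and, given $i$, for $O(L)$ values of $j$. Thus the variance is $O(Q)$. The mean is at most $|J|/L$ in absolute value and vanishes if $|n-m|\ge2L$. □

The next estimate is deterministic. The operator and the trajectory in it may depend on the signs.

**Proposition 4.4.** *Assume* (a)–(d). *Let $T$ be $0$-firm with $T0=0$, and let*

$$x_n=T\bar x_{n-1}+\eta_nv+r_n\quad(1\le n\le N),\qquad\max_{0\le n\le N}\|\hat x_n\|\le R,\qquad\sum\|r_n\|\le R.$$

*Put $\sigma=\|v\|$, $K=\lambda^3N^\kappa$ and*

$$\Lambda=\max\Big\{\Big\|\sum_{n\in I}\eta_{n+s}\hat x_n\Big\|:\ I\subset[0,N]\text{ an interval},\ s\in\mathbb Z\Big\}.$$

*Then $\Lambda\lesssim KR+K^2\sigma$.*

*Proof.* Put $f_n=\eta_nv+r_n$ and $E=R^2+\sigma\Lambda$. For intervals $I\subset[1,N]$ we have $\|\sum_I\eta_{n+s}x_n^*\|\lesssim\Lambda$. Hence

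$$\Big|\sum_{n\in I}\langle f_{n+s},x_n^*\rangle\Big|\lesssim E\qquad\text{whenever } I+s\subset[1,N]. \tag{4.2}$$

**Step 1: the Gram matrix varies little along its diagonals.** For $1\le n,m\le N$ define

$$\Gamma_n=\|\hat x_{n-1}\|^2-\|\hat x_n\|^2+2\langle f_n,x_n^*\rangle,$$

$$\Gamma_{n,m}=\|\hat x_{n-1}-\hat x_{m-1}\|^2-\|\hat x_n-\hat x_m\|^2+2\langle f_n-f_m,x_n^*-x_m^*\rangle.$$

Apply (2.1) to $x$, and to the difference of $x$ and a shift of $x$. This gives

$$\Gamma_n\ge(1-3\beta)\|\Delta x_n\|^2+\beta\|\Delta^2x_n\|^2,\qquad\Gamma_{n,m}\ge0.$$

By telescoping and (4.2), $\sum_n\Gamma_n\lesssim E$ and $\sum_n\Gamma_{n,n+h}\lesssim E$ for every $h$. Polarization gives

$$\langle\hat x_n,\hat x_m\rangle-\langle\hat x_{n-1},\hat x_{m-1}\rangle=\eta_n\langle v,x_m^*\rangle+\eta_m\langle v,x_n^*\rangle+D_{n,m}, \tag{4.3}$$

where $D_{n,m}=\frac12(\Gamma_{n,m}-\Gamma_n-\Gamma_m)+\langle r_n,x_m^*\rangle+\langle r_m,x_n^*\rangle$. Consequently

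$$\sum_n|D_{n,n+h}|\lesssim E\qquad\text{for every }h. \tag{4.4}$$

If $\beta<1/3$, then $\sum\|\Delta x_n\|^2\lesssim E$. If $\beta=1/3$, then $\sum\|\Delta^2x_n\|^2\lesssim E$, and summation by parts yields $\sum\|\Delta x_n\|^2\lesssim R^2+R\sqrt{NE}\lesssim\sqrt N\,E$. In both cases

$$\sum_{n=1}^N\|\hat x_n-\hat x_{n-1}\|^2\lesssim N^{1-2\rho}E. \tag{4.5}$$

**Step 2: a good shift.** Fix an interval $I\subset[1,N]$ and a filter of scale $L$. Put

$$X_n=\hat x_n\mathbf 1_I(n),\qquad Y_s=\sum_n\zeta_{n+s}X_n.$$

If $L<L_*$, the Fourier transform of $k$ has modulus at most $L|1-e^{i\theta}|$. Parseval's identity, (a) and (4.5) then give

$$\sum_s\|Y_s\|^2\lesssim\lambda^2NL^2\sum_n\|\Delta X_n\|^2\lesssim\lambda^2N^{2-2\rho}L^2E.$$

If $L=L_*$, the same final bound follows from $\sum_s\|Y_s\|^2\lesssim\lambda^2N^2R^2$. Thus, by (4.1), for every $s_0$ there is $s_1\in[s_0,s_0+LQ]$ with

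$$\|Y_{s_1}\|^2\lesssim\lambda^2N^{2-2\rho}LE/Q\lesssim\lambda^2N^{2\kappa}E. \tag{4.6}$$

**Step 3: comparison of shifts.** Let $Y_s'=\sum_{n\in I}\zeta_{n+s}\hat x_{n-1}$. This differs from $Y_{s+1}$ by two boundary terms, and both vectors have norm at most $\Lambda$. So (b) gives

$$\big|\|Y_s'\|^2-\|Y_{s+1}\|^2\big|\lesssim\lambda L^{-1/2}R\Lambda.$$

By (4.3),

$$\|Y_s\|^2-\|Y_s'\|^2=2\Big(\sum_{n\in I}\zeta_{n+s}\eta_n\Big)\Big\langle v,\sum_{m\in I}\zeta_{m+s}x_m^*\Big\rangle+\sum_{n,m\in I}\zeta_{n+s}\zeta_{m+s}D_{n,m}.$$

Sum over $s\in[s_0,s_1)$. For the first term use (c). For the second, sum over $s$ first and then use (d) and (4.4). We obtain

$$\|Y_{s_0}\|^2\lesssim\|Y_{s_1}\|^2+\sigma\Lambda\big(N+\lambda Q\sqrt{NL}\big)+E\big(LQ+\lambda N\sqrt Q\big)+\lambda Q\sqrt L\,R\Lambda.$$

We have $Q\sqrt L\lesssim N^\kappa$, $LQ\lesssim N$ and $\kappa>1/2$. Together with (4.1) and (4.6), this gives

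$$\|Y_{s_0}\|^2\lesssim\lambda^2N^{2\kappa}E+\lambda N^\kappa R\Lambda.$$

Add the $O(\lambda)$ filters and maximize over $I$ and $s_0$. The index $n=0$ contributes at most $R$ to $\Lambda$. Therefore $\Lambda^2\lesssim K^2(R^2+\sigma\Lambda)+KR\Lambda$, which implies the claim. □

*Proof of Theorem 4.1.* Constants in this proof may also depend on $u$ and $v$. Renumber $W_\ell$ as $1,\dots,N_\ell$, with weights $w_i=(n_\ell/(n_\ell+i-1))^p$ and with $n_\ell^{-p}v$ in place of $v$. Since $\sum N_\ell^{-2/a}<\infty$, almost every $\xi$ satisfies (a)–(d) on all sufficiently late windows. Fix such a $\xi$. By Lemma 4.2(i) we may assume that $g_n'=0$ in (3.1).

Let $\tilde x$ solve $\tilde x_{n+1}=S_n\bar{\tilde x}_n$ on $W_\ell$ and agree with $x$ at the indices $n_\ell-1$ and $n_\ell$. Put

$$d=x-\tilde x,\qquad\Theta_\ell=\max_{n_\ell\le n\le n_{\ell+1}}\|\hat d_n\|,\qquad R_\ell=1+\|\hat x_{n_\ell}\|.$$

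Comparison with the zero sequence in Lemma 2.2 shows that $\tilde x$ is $O(R_\ell)$ on the window. We regard the anchor terms $\alpha_n(u-T\bar x_n)$ as the perturbations $r_n$. Then Proposition 4.4 applies to $x$, and with $v=0$ to $\tilde x$, for some $R\lesssim R_\ell+\Theta_\ell$.

By (2.1), $\|\hat d_{n+1}\|^2\le\|\hat d_n\|^2+2\xi_nn^{-p}\langle v,d_{n+1}^*\rangle$. Summing and using the proposition, we get

$$\Theta_\ell^2\lesssim s_\ell(R_\ell+\Theta_\ell)+s_\ell^2,\qquad s_\ell:=n_\ell^{-p}N_\ell^\kappa\log^3N_\ell.$$

Since $p>\kappa a$, we have $s_\ell\to0$. So for large $\ell$,

$$\Theta_\ell\lesssim\sqrt{s_\ell}\,R_\ell. \tag{4.7}$$

Let $x'$ be a solution of $x'_{n+1}=S_n\bar x_n'$ for all $n$. It tends to $0$ by Lemma 4.2(ii). For $\Xi_\ell=\|\hat x_{n_\ell}-\hat x'_{n_\ell}\|$, Lemma 2.2 and (4.7) give

$$\Xi_{\ell+1}\le\vartheta\,\Xi_\ell+\Theta_\ell\le\vartheta\,\Xi_\ell+o(1)(1+\Xi_\ell).$$

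Hence $\Xi_\ell\to0$, and then $\Theta_\ell\to0$. On $W_\ell$ we have $\|\hat x_n-\hat x_n'\|\le\Xi_\ell+\Theta_\ell$, so $x_n\to0$. □

## 5. SHARPNESS

We now show that the constant $\kappa$ cannot be lowered.

**Theorem 5.1.** *Let $0<p<\kappa a$. For almost every $\xi$ the following holds. For every infinite-dimensional $H$, every $v\ne0$ and every $\gamma>0$, there is a maximal monotone $A$ with $A^{-1}(0)=\{0\}$ such that, under Assumption 3.2, every sequence generated by Algorithm 3.3 is unbounded.*

The main work is a construction on one window. We keep the notation $\eta_n,\lambda,\rho,Q$.

**Lemma 5.2.** *Let $N$ be large, $2^{-p}\le w_n\le1$, and $|w_n-w_m|\le p|n-m|/N$ on $[1,N]$. There are a separable Hilbert space $H_0$ and a vector $v_0\in H_0$, $\frac12\le\|v_0\|\le\frac32$, with the following property. With probability at least $1-1/N$, there is a maximal monotone and strongly monotone $A_0$ on $H_0$, with $0\in A_0(0)$, such that every solution of*

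$$x_n'=J_1^{A_0}\bar x'_{n-1}+\eta_nv_0+r_n\qquad(1\le n\le N)$$

*satisfies*

$$\max_{0\le n\le N}\|\hat x_n'\|+\sum\|r_n\|\gtrsim N^\kappa/\lambda^2.$$

*Proof.* Put $L=N^\rho$, $M=\lfloor LQ\rfloor$ and $\delta=\sqrt Q/\lambda^2$. Then

$$\delta M\asymp N/\lambda^2,\qquad\delta\le L/\lambda^2,\qquad\delta^2L/M\asymp\lambda^{-4},\qquad L^2\le\delta^2M\asymp N^{2\kappa}/\lambda^4. \tag{5.1}$$

**Step 1: a model trajectory.** Let $H_0$ be the complex $L^2$ space of $[-\pi/L,\pi/L]$ with normalized Lebesgue measure, regarded as a real Hilbert space. Write $U=e^{i\theta}$. For $y\in H_0$ and $h\ge1$,

$$\sum_{j\in\mathbb Z}\langle y,U^j\rangle^2\le L\|y\|^2,\qquad\langle U^j,U^{j-h}\rangle=S(h):=\frac{\sin(\pi h/L)}{\pi h/L}. \tag{5.2}$$

Define the functions

$$\omega=(1+\beta)U^{-1}-\beta U^{-2},\qquad q=\beta U^{-2}/\omega,\qquad v_0=1-q.$$

We have $\omega=1+O(1/L)$, so $|q|\le1/2$. By the choice of $\rho$,

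$$\operatorname{Re}(\omega-1)=-(1-\cos\theta)\big(1-3\beta+2\beta(1-\cos\theta)\big)\ge-C/N. \tag{5.3}$$

Fix a smooth $\Phi:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Put

$$\varphi_j=(\delta+\mathbf 1_{j\ge0})\Phi(j/M),\qquad\psi_j=\varphi_{j-1}-\varphi_j+\mathbf 1_{j=0}.$$

Both sequences are supported in $|j|\le M/2+1$. Moreover $\psi$ vanishes for $|j|\le M/4-1$, and $|\Delta^i\psi_j|\lesssim\delta/M^{i+1}$ for $i=0,1,2$. Define

$$X_j=U^j\big(\varphi_j-q^{j+1}\mathbf 1_{j\ge0}\big),\qquad Z_j=X_j-\mathbf 1_{j=0}v_0,\qquad B_j=U^j\omega(\psi_j-q\psi_{j-1}).$$

For $F_j=U^{-j}X_j$ we have $\Delta F_j=-\psi_j+(1-q)q^j\mathbf 1_{j\ge0}$. Hence

$$(1+\beta)X_{j-1}-\beta X_{j-2}=U^j\omega\,(F_j-\Delta F_j+q\Delta F_{j-1})=\omega Z_j+B_j.$$

Let $x_n=\sum_j\eta_{n-j}X_j$, $z_n=\sum_j\eta_{n-j}Z_j$ and $b_n=\sum_j\eta_{n-j}B_j$. Then

$$x_n=z_n+\eta_nv_0,\qquad y_n:=\bar x_{n-1}-z_n=(\omega-1)z_n+b_n. \tag{5.4}$$

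We shall show that the pairs $(z_n,y_n)$, $M\le n\le N-M$, together with $(0,0)$, form a strongly monotone set.

**Step 2: estimates for the kernels.** Write

$$Z_j=\varphi_jU^j+C_j,\qquad B_j=(1-\beta)\psi_jU^j+\tilde B_j.$$

Here $\sum\|C_j\|\lesssim1$, and $\tilde B_j=U^j\big((\omega-\beta U^{-2}-1+\beta)\psi_j+\beta U^{-2}\Delta\psi_j\big)$. The coefficient of $\psi_j$ in the last expression is $O(1/L)$.

For a sequence $G_j$ and $h\ge1$, write $G^h_j=G_j-G_{j-h}$ and $\tau=\min\{1,h/L\}$. We also allow $h=\infty$, with $G^\infty=G$ and $\tau=1$. For real $c_j$ and finite $h$,

$$(c_jU^j)^h=(c_j-c_{j-h})U^j+c_{j-h}(1-U^{-h})U^j,\qquad|1-U^{-h}|\lesssim\tau.$$

The bounds on $\psi$ and (5.2) therefore give

$$\|B_j^h\|+\|(\psi_jU^j)^h\|\lesssim\frac{\delta\tau}M,\qquad\|\tilde B_j^h\|\lesssim\frac{\delta\tau}{LM},\qquad\sum_j\langle y,B_j^h\rangle^2\lesssim L\Big(\frac{\delta\tau}M\Big)^2\|y\|^2. \tag{5.5}$$

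These sequences have $O(M)$ nonzero terms. Likewise,

$$\sum_j\|Z_j^h\|^2+\sum_j\|(\varphi_jU^j)^h\|^2\lesssim\delta^2M\tau^2+\min\{h,M\}\lesssim\delta^2M\tau^2. \tag{5.6}$$

The term $\min\{h,M\}$ accounts for the jump of $\varphi$ and for $C_j$. It is absorbed because $\delta^2M\ge L^2$ and $\delta\ge1$.

**Step 3: the mean.** Let $n\in[M,N-M]$, and let either $n-h\in[M,n)$ or $h=\infty$. Put $z_{-\infty}=b_{-\infty}=y_{-\infty}=0$, and consider

$$V=\langle b_n-b_{n-h},z_n-z_{n-h}\rangle,\qquad\mathbb EV=\sum_jw_{n-j}^2\langle B_j^h,Z_j^h\rangle,$$

where $w_i=0$ outside $[1,N]$. We claim that $\mathbb EV\gtrsim\delta\tau^2$.

By (5.5) and (5.6), discarding $\tilde B$ costs $O(\delta^2\tau^2/L)$, and discarding $C$ costs $O(\delta\tau/M)$. Both are $o(\delta\tau^2)$, uniformly in $n$ and $h$, by (5.1) and $\tau\ge1/L$. It remains to estimate

$$\sum_jw_{n-j}^2\big\langle(\psi_jU^j)^h,(\varphi_jU^j)^h\big\rangle.$$

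If $2M\le h<\infty$, this sum splits into two sums of the type $h=\infty$, because the supports are disjoint. So assume $h<2M$ or $h=\infty$. Replacing $w_{n-j}^2$ by $w_n^2$ then costs $O(\delta^2\tau^2M/N)=o(\delta\tau^2)$.

For $h=\infty$, the unweighted sum is

$$c_0:=\sum\psi_j\varphi_j=\varphi_0-\tfrac12\sum(\Delta\varphi_j)^2=\delta+\tfrac12-O(\delta^2/M)\ge\delta.$$

For $h<2M$, it is

$$2(1-S(h))c_0+S(h)\sum_j(\psi_j-\psi_{j-h})(\varphi_j-\varphi_{j-h}).$$

The first term is $\gtrsim\delta\tau^2$. We have $|\psi_j-\psi_{j-h}|\lesssim\delta h/M^2$ and $\sum_j|\varphi_j-\varphi_{j-h}|\lesssim\delta h$. So the absolute value of the second term is

$$\lesssim\min\{1,L/h\}\,\delta^2h^2/M^2\lesssim\delta^2\tau^2L/M=o(\delta\tau^2).$$

This proves the claim.

**Step 4: concentration.** By (5.5) and (5.6),

$$\operatorname{Var}V\le2\sum_{j,l}\langle B_j^h,Z_l^h\rangle^2\lesssim\delta^4\tau^4L/M\asymp(\delta\tau^2/\lambda^2)^2.$$

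The mean and the standard deviation of $\|z_n-z_{n-h}\|^2$ are $O(\delta^2M\tau^2)$, by (5.6). The mean of $\|z_n\|^2$ is $\asymp\delta^2M$, and its standard deviation is $O(\delta^2\sqrt{LM})=o(\delta^2M/\lambda)$, by (5.2). Lemma 2.3 now shows that, with probability at least $1-1/N$, for all admissible $n$ and $h$,

$$V\gtrsim\delta\tau^2,\qquad\|z_n-z_{n-h}\|^2\lesssim\lambda\delta^2M\tau^2,\qquad\|z_n\|\asymp\delta\sqrt M.$$

Combining this with (5.1), (5.3) and (5.4), we get

$$\langle y_n-y_{n-h},z_n-z_{n-h}\rangle\ge\Big(\frac c{\lambda\delta M}-\frac CN\Big)\|z_n-z_{n-h}\|^2\ge\mu\|z_n-z_{n-h}\|^2,$$

where $\mu\asymp\lambda/N$.

**Step 5: the operator.** The pairs $(z_n,y_n-\mu z_n)$ and $(0,0)$ form a monotone set. Extend this set to a maximal monotone operator and add $\mu I$. Call the result $A_0$. By (5.4),

$$x_n=J_1^{A_0}\bar x_{n-1}+\eta_nv_0\qquad(M\le n\le N-M).$$

Apply Lemma 2.2 between the indices $M+1$ and $N-M$. Since $\mu N\to\infty$,

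$$\|\hat x'_{N-M}-\hat x_{N-M}\|\le o(1)\,\|\hat x'_{M+1}-\hat x_{M+1}\|+2\sum\|r_n\|.$$

Both $\|\hat x_{M+1}\|$ and $\|\hat x_{N-M}\|$ are $\asymp\delta\sqrt M\asymp N^\kappa/\lambda^2$. The conclusion follows. □

*Proof of Theorem 5.1.* Replacing $A$ by $A/\gamma$, we may assume that $\gamma=1$. Let $m_i=2^{i^2}$. Apply Lemma 5.2 to the $\lceil m_i^a\rceil$ signs starting at $m_i$, with weights $w_n=(m_i/(m_i+n-1))^p$. By the Borel–Cantelli lemma, for almost every $\xi$ this yields $H_i,v_i,A_i$ for all large $i$. For the remaining $i$, take $H_i=\mathbb R$, $v_i=1$ and $A_i=I$.

Define $c_i>0$ by $c_i\|v_i\|=2^{-i/2}\|v\|$ for $i\ge1$, and put $t_i=c_im_i^{-p}$. Embed $\bigoplus H_i$ isometrically in $H$ so that $(c_iv_i)_i$ is sent to $v$. Let $A$ be the direct sum of the operators $t_iA_i(\cdot/t_i)$ and of the identity on the orthogonal complement. Then $A$ is maximal monotone, its resolvent acts componentwise, and its only zero is $0$.

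Suppose that some sequence generated by Algorithm 3.3 is bounded. By (3.1),

$$x_{n+1}=T\bar x_n+\xi_nn^{-p}v+r_n,$$

and the sums of $\|r_n\|$ over the chosen windows are bounded. Apply Lemma 5.2 to the $i$-th component divided by $t_i$. It shows that $2^{-i/2}m_i^{\kappa a-p}/\log^2m_i$ is bounded in $i$. This is impossible because $p<\kappa a$. □

The same estimates apply to the methods of [1] and [13], which have no anchor.

**Corollary 5.3.** *Let $0\le\beta<1/3$, and consider*

$$x_{n+1}=J_\gamma^A\big(x_n+\beta(x_n-x_{n-1})\big)+\xi_nn^{-p}v.$$

*For almost every $\xi$ the following holds. If $p>7/12$, then for all data satisfying Assumption 3.1, $\{x_n\}$ converges weakly to a zero of $A$. If $0<p<7/12$, $v\neq0$ and $\dim H=\infty$, then all trajectories are unbounded for some maximal monotone $A$ with a unique zero.*

*Proof.* Use the windows for $a=1$, so that $n_\ell=2^\ell$. The proof of Theorem 5.1 applies without the anchor terms and gives the second assertion.

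For the first, translate a zero of $A$ to the origin. The proof of (4.7) is unchanged, and now $\sum\sqrt{s_\ell}<\infty$. Since $R_{\ell+1}\le R_\ell+\Theta_\ell$, the sequence $\{R_\ell\}$ is bounded and $\sum\Theta_\ell<\infty$. By Lemma 2.2, for $n\ge n_\ell$ the point $x_n$ lies within $O(\sum_{j\ge\ell}\Theta_j)$ of the error-free trajectory started at $n_\ell$. That trajectory converges weakly to a zero $\bar z_\ell$ of $A$, by [1]. It follows that $\{\bar z_\ell\}$ is a Cauchy sequence and that $x_n$ converges weakly to its limit, which is a zero of $A$. □

## 6. APPLICATION

We finally consider the minimization of a proper, lower semicontinuous, convex function $F:H\to(-\infty,+\infty]$ that attains its minimum. For $A=\partial F$, step (S.2) becomes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname*{argmin}_{z\in H}\Big\{F(z)+\frac1{2\gamma}\|z-x_n-\beta_n(x_n-x_{n-1})\|^2\Big\}+e_n. \tag{6.1}$$

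In this class the threshold is smaller and does not depend on $\beta\in[0,1/3]$.

**Theorem 6.1.** *Let Assumption 3.2 hold, with $\beta_n$ as in* (S.1). *For almost every $\xi$ the following holds. If $p>a/2$, then for every such $F$ and all other data,* (6.1) *converges strongly to the minimizer of $F$ nearest to $u$. If $p\le a/2$ and $v\ne0$, this fails for $F=0$.*

*Proof.* For the first assertion it suffices to prove Proposition 4.4 for $T=J_\gamma^{\partial F}$ with $K=\lambda^2\sqrt N$. The proof of Theorem 4.1 then applies with $\kappa$ replaced by $1/2$. We keep the notation of the proposition, assume $F(0)=\min F=0$, and put $z_n=T\bar x_{n-1}=x_n-f_n$.

Let $w\in\operatorname{dom}F$ and $d_n=x_n-w$. The subgradient inequality and (2.1) give

$$\|\hat d_n\|^2+2\gamma F(z_n)+2\|f_n\|^2\le\|\hat d_{n-1}\|^2+2\gamma F(w)+2\langle f_n,x_n^*-w\rangle. \tag{6.2}$$

Taking $w=0$ and using (4.2), we obtain $\gamma\sum F(z_n)+\sum\|f_n\|^2\lesssim E$. The subgradient inequality between $z_n$ and $z_{n-1}$ gives

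$$\langle\Delta x_n-\beta\Delta x_{n-1}-f_n,\ \Delta x_n-f_n+f_{n-1}\rangle\le\gamma F(z_{n-1}).$$

Summing over $2\le n\le N$ and using the Cauchy–Schwarz inequality, we get $\sum\|\Delta x_n\|^2\lesssim E$.

Next take $w=z_m$ in (6.2) and sum over $m<n\le m+h$:

$$(1-2\beta)\|x_{m+h}-z_m\|^2\le C\big(\|f_m\|^2+\|\Delta x_m\|^2\big)+2\gamma hF(z_m)+2\sum_{j=1}^h\langle f_{m+j},x^*_{m+j}-x_m+f_m\rangle.$$

Sum this over $1\le m\le N-h$. For each $j$ the inner products contribute $O(E)$. Hence $\sum_m\|x_{m+h}-x_m\|^2\lesssim hE$. Allowing for boundary terms, the sequence $X_n=\hat x_n\mathbf 1_I(n)$ therefore satisfies $\sum_n\|X_n-X_{n+L}\|^2\lesssim LE$. By Lemma 4.3(b), for $L\le N$,

$$\Big\|\sum_n\big(\eta*(\chi_L-\chi_{2L})\big)_{n+s}X_n\Big\|=\frac12\Big\|\sum_n(\eta*\chi_L)_{n+s}(X_n-X_{n+L})\Big\|\lesssim\lambda\sqrt{NE}.$$

For $L\in[N,2N)$, the same lemma gives $\|\sum_n(\eta*\chi_L)_{n+s}X_n\|\lesssim\lambda\sqrt N\,R$. Summing over dyadic $L$ yields $\Lambda\lesssim K\sqrt E$, and so $\Lambda\lesssim KR+K^2\sigma$.

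For the second assertion, let $F=0$ and suppose that $x_n\to u$. By (3.1),

$$\Delta x_{n+1}=\beta\Delta x_n+\xi_nn^{-p}v+g_n'+o(\alpha_n).$$

Summing over $W_\ell$ gives $\sum_{W_\ell}\xi_nn^{-p}\to0$. These sums are independent and have variances $\gtrsim n_\ell^{a-2p}\ge1$. By the Paley–Zygmund inequality and the second Borel–Cantelli lemma, they almost surely do not tend to $0$. □
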